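# Learning inside the gap: the optimal exponent of Kernel Ridge Regression at a one-dimensional decision boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Tomasini, Sclocchi and Wyart studied Kernel Ridge Regression on the labels $\mathrm{sign}(x)$, with a density vanishing as $|x|^\chi$ at the decision boundary. For the Laplace kernel and $P$ training points they found a test error of order $1/P$, the probability of the empty gap between the classes. We determine how much any other kernel can gain when the position of the boundary is unknown. The best exponent of the typical test error is $\max(1,\frac{1+\chi}{2})$. We prove that (i) no algorithm does better, so that for $0<\chi<2$ no method reaches the rate that spectral bias predicts for the Laplace kernel; (ii) no fixed Sobolev kernel beats $1/P$; (iii) for $\chi>1$, ridgeless regression with a hyperbolic secant kernel attains the optimum. On suitable bounded symmetric data, even a Gaussian kernel of fixed width has error $P^{-(1+\chi)/2}$. The predictor converges to an error function much narrower than the gap, and we obtain the limit law of its test error. Without symmetry, tuning the width gives the minimax rate over Hölder densities.

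## 1 Introduction and Motivations

Kernel Ridge Regression (KRR) receives $P$ noiseless examples $(x_i,f^*(x_i))$, with the $x_i$ drawn independently from a density $p$. Its predictor $f_P$ minimizes

$$\sum_{i=1}^P\big(f^*(x_i)-f(x_i)\big)^2+\lambda\|f\|_K^2. \tag{1}$$

As $\lambda\to0^+$ it becomes the interpolant of least kernel norm. We study the random variable

$$\varepsilon_t=\int\big(f_P(x)-f^*(x)\big)^2p(x)\,dx. \tag{2}$$

**Spectral bias and the gap.** The theories of [BCP20, SGW20] estimate $\varepsilon_t$ by the weight of $f^*$ beyond the first $P$ eigenmodes of the kernel. Tomasini, Sclocchi and Wyart [TSW22] tested this for $f^*=\mathrm{sign}$, $p(x)\propto|x|^\chi e^{-x^2}$ and the ridgeless Laplace kernel. They showed that the prediction is $\varepsilon_B\sim P^{-2(1+\chi)/(2+\chi)}$, whereas the true error is $\varepsilon_t\sim P^{-1}$ (their Theorem 3.1).

The cause is an interval around the boundary, of length $P^{-1/(1+\chi)}$ and probability $1/P$, that contains no training point. The predictor makes errors of order one there. This explanation seems to apply to any kernel, and suggests that $1/P$ is a barrier for KRR. We show that for $\chi>1$ it is not.

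**Related work.** Rigorous learning curves for noiseless or weakly regularized KRR have since been obtained from spectral assumptions [BS23, LPW24, CLKB24]. Under geometric margin conditions, the rates of [SC08, GP25] approach $1/P$ without passing it. Faster rates are known for the excess misclassification risk of plug-in rules, under different assumptions [AT07].

Locating a boundary from a dip in the density is a familiar idea [BLPS09], and the rates for estimating the shift of a density with a zero are classical [IH81]. Our minimax bounds follow that theory and standard testing arguments [Tsy09]. In a symmetric model, thresholding at the sample mean already gives $P^{-(1+\chi)/2}$. What is new, to our knowledge, is that kernel interpolation attains such rates in square loss, although it is linear in the labels and contains no step that estimates the boundary.

We use the Hermite–Walsh remainder formula and the potential theory behind it [Wal35]. Newman [New64] used the same kind of product, with chosen nodes, to approximate $|x|$. Gaussian interpolation was related to polynomial interpolation in [PD05, Yar12], where convergence is proved for analytic targets. Here the target is discontinuous and the nodes are random.

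### 1.1 This Paper

- In Section 3 we bound the error of every algorithm from below, and match the exponent with ridgeless KRR on the distribution of [TSW22].
- In the same section we obtain the minimax rate for asymmetric densities, and a limit law for fixed kernels, including the Gaussian one.
- In Section 4 we show that finite smoothness never beats $1/P$, and that the ridge has to be extremely small.

For the model of [TSW22], the exponents are as follows.

| Method | Exponent of $1/P$ |
|---|---|
| Laplace kernel [TSW22] | $1$ |
| Its spectral bias prediction [TSW22] | $2(1+\chi)/(2+\chi)$ |
| Any fixed Sobolev kernel, any ridge | at most $1$ |
| Best kernel, and best algorithm | $\max(1,(1+\chi)/2)$ |

## 2 Our models

Fix $\chi\ge0$. We take

$$f^*(x)=\mathrm{sign}(x-\theta),\qquad p(x)=|x-\theta|^\chi g(x-\theta), \tag{3}$$

with $\theta\in[-1,1]$ unknown. If $\theta$ were known, the kernel $f^*(x)f^*(x')$ would make no error. For a translation-invariant kernel, hiding $\theta$ changes nothing.

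**Model A (Gaussian tails).** $g(x)=e^{-x^2}/\Gamma(\frac{1+\chi}2)$. This is the model of [TSW22].

**Model B (bounded and symmetric).** $g$ is a fixed bounded even function, continuous at $0$ and zero outside $[-L,L]$. On that interval $g(x)\ge c(L-|x|)^\kappa$ for some $c>0$ and $0\le\kappa<\chi$. This covers the truncation to $[-3,3]$ used in the simulations of [TSW22].

We call the model *regular* if $\sqrt g$ is absolutely continuous on $\mathbb R$ with square-integrable derivative, as for $g\propto(L^2-x^2)_+^\kappa$ with $1<\kappa<\chi$. Regularity is needed only for the minimax bound, because sharp edges reveal $\theta$.

**Model C (no symmetry).** $p$ is supported on $[-2,2]$ and $g$ is unknown. On its support, $1/M\le g\le M$ and $|g(x)-g(x')|\le M|x-x'|^\beta$. Here $\beta\in(0,1]$ and $M\ge2^{3+\chi}$ are fixed.

**Kernels.** We use two strictly positive definite kernels, and attach to each a function $b$ and its logarithmic derivative $\psi=b'/b$:

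$$\begin{aligned}K(x,x')&=\mathrm{sech}\tfrac{x-x'}{\sigma},& b(y)&=\tanh y,&\psi(y)&=2/\sinh 2y,\\ K(x,x')&=e^{-(x-x')^2/2\sigma^2},& b(y)&=y,&\psi(y)&=1/y.\end{aligned}$$

We also set

$$N=P\sigma^{1+\chi},\qquad \ell=\sigma/\sqrt N. \tag{4}$$

We write $\varepsilon_t\asymp a_P$ if $\varepsilon_t/a_P$ and its inverse are bounded in probability as $P\to\infty$. Constants $c,C>0$ do not depend on $P$ and may change from line to line.

## 3 Test Error analysis

**Theorem 3.1 (Lower bound).** *In Model A or a regular Model B, let*

$$a_P=P^{-1}\ \ (\chi<1),\qquad a_P=(P\log P)^{-1}\ \ (\chi=1),\qquad a_P=P^{-\frac{1+\chi}2}\ \ (\chi>1).$$

*In Model C with $\chi>1$, let $a_P=P^{-\frac{(1+\chi)(1+\beta)}{1+\chi+2\beta}}$. For each $\alpha>0$ there is $c>0$ with the following property. For all large $P$ and every algorithm, the model contains a problem on which $\varepsilon_t\ge c\,a_P$ with probability at least $1-\alpha$.*

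In Model A, the law of the error of a translation-invariant kernel does not depend on $\theta$. For every such kernel and every ridge, the bound therefore holds at $\theta=0$. For $\chi\le1$, Theorem 3.1 of [TSW22] then shows that the Laplace kernel has the best exponent. Our main result treats $\chi>1$.

**Theorem 3.2 (Optimal rates).** *Let $\chi>1$ and $\lambda\to0^+$.*

*(a) In Model A, use the kernel $\mathrm{sech}\big((\Pi x-\Pi x')/\sigma\big)$, where $\Pi$ is the projection onto $[-3,3]$ and $\sigma=1/\log P$. Uniformly in $\theta$,*

$$\varepsilon_t\asymp P^{-\frac{1+\chi}2}(\log P)^{\frac{\chi^2-1}2}.$$

*(b) In Model C, use the sech kernel with $\sigma=P^{-1/(1+\chi+2\beta)}$. Uniformly in $\theta$ and $g$,*

$$\varepsilon_t\asymp P^{-\frac{(1+\chi)(1+\beta)}{1+\chi+2\beta}}.$$

Both exponents exceed $1$, and the kernel in (a) depends on neither $\theta$ nor $\chi$. The prediction $\varepsilon_B$ is thus out of reach of all algorithms for $0<\chi<2$, while for $\chi>2$ a change of kernel beats it.

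On bounded symmetric data, a fixed translation-invariant kernel suffices and the logarithm disappears. For $s\in\mathbb R$ and $J>0$, define

$$\Phi_{s,J}(u)=\mathrm{erf}\Big(\frac{s+Ju}{\sqrt{2J}}\Big),\qquad \mathcal E(s,J)=\int|u|^\chi\big(\Phi_{s,J}(u)-\mathrm{sign}\,u\big)^2du .$$

The function $\mathcal E$ is positive, finite and continuous.

**Theorem 3.3 (Fixed kernels).** *Let $\chi>1$ and $\lambda\to0^+$ in Model B. Suppose that either*

*(i) the kernel is sech, with a fixed width $\sigma\le\sigma_0(\chi,g)$; or*

*(ii) the kernel is Gaussian, with any fixed width, and $g$ is constant on $[-L,L]$.*

*Put $\nu(dy)=|y|^\chi g(\sigma y)\,dy$, $J=-\int\psi'd\nu$ and $V=\int\psi^2d\nu$, and let $S\sim\mathcal N(0,V)$. Then, in distribution,*

$$f_P(\theta+\ell u)\to\Phi_{S,J}(u)\quad(u\ne0),\qquad \ell^{-(1+\chi)}\varepsilon_t\to g(0)\,\mathcal E(S,J).$$

*In particular $\varepsilon_t\asymp P^{-(1+\chi)/2}$.*

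The limit profile is monotone, so there is no Gibbs overshoot. The limit error is random, so, as in [TSW22], it is not self-averaging.

Theorem 3.1 is proved in Appendix C, and the other two in Appendices A and B. The idea is as follows. The Laplace predictor inside the gap depends only on the two adjacent points. For our kernels, the error at $x$ is instead governed by the product $\prod_i b\big((x-x_i)/\sigma\big)$. Within a window of size $\sigma$, its modulus resembles the likelihood $\prod_i|x-x_i|^\chi$ of a boundary at $x$, raised to the power $1/\chi$.

The curvature of its logarithm is of order $\sum_i(x_i-\theta)^{-2}$, summed over the window. For $\chi<1$ the nearest points dominate this sum. For $\chi>1$ it obeys a law of large numbers and is of order $\ell^{-2}$. The product is then a Gaussian bump of width $\ell$, deep inside the gap. Elsewhere the nodes are denser and the product is exponentially smaller, which prevents Runge oscillations.

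### 3.1 An exact formula for the predictor

From now on we work in the variable $y=(x-\theta)/\sigma$. Let $y_i$ be the distinct nodes, all nonzero, and put

$$B(z)=\prod_i b(z-y_i),\qquad \Lambda(z)=\frac{B(z)}{B(0)},\qquad D(z)=\mathrm{sign}\,z-f_P(\theta+\sigma z).$$

**Proposition 3.4.** *For the ridgeless sech kernel and real $z\neq0$,*

$$D(z)=\frac{\Lambda(z)}\pi\int_{-\pi/2}^{\pi/2}\frac{dt}{\Lambda(it)\sinh(z-it)}+R(z),\qquad |R(z)|\le|B(z)|. \tag{5}$$

*Proof.* The function $L_i(z)=B(z)/\big(B'(y_i)\sinh(z-y_i)\big)$ equals $1$ at $y_i$ and $0$ at the other nodes. Moreover $e^{-z}L_i(z)$ is a proper rational function of $e^{2z}$, with simple poles at the points $-e^{2y_j}$. By partial fractions, $L_i$ is a combination of the functions $\mathrm{sech}(z-y_j)$. Hence the interpolant is $\sum_i\mathrm{sign}(y_i)L_i$.

Let $\Omega_\pm=\{\zeta:\pm\mathrm{Re}\,\zeta>0,\ |\mathrm{Im}\,\zeta|<\pi/2\}$. The residue theorem gives

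$$D(z)=\frac{B(z)}{2\pi i}\Big(\oint_{\partial\Omega_+}-\oint_{\partial\Omega_-}\Big)\frac{d\zeta}{B(\zeta)\sinh(\zeta-z)},$$

the integrand decaying exponentially at both ends of the strip. The two vertical sides add up to the integral in (5). At $\zeta=v\pm i\pi/2$ we have $|1/B(\zeta)|=|B(v)|\le1$ and $|\sinh(\zeta-z)|=\cosh(v-z)$. Since $\int\mathrm{sech}=\pi$, each of the two horizontal lines contributes at most $|B(z)|/2$. ∎

## 4 Role of smoothness and of the ridge $\lambda$

**Proposition 4.1.** *Consider any of the three models and fix $\alpha>0$. For large $P$, with probability at least $1-\alpha$:*

*(a) A Matérn kernel of fixed half-integer order, such as the Laplace kernel, has $\varepsilon_t\ge c/P$ for all widths and ridges simultaneously.*

*(b) A fixed kernel whose reproducing kernel Hilbert space is $H^s(\mathbb R)$, $s>1/2$, has $\varepsilon_t\ge c/P$ for all ridges.*

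*(c) For $\chi>1$, bounded $\sigma$ and $0<\lambda\le1$, the sech and Gaussian kernels have $\varepsilon_t\ge c\,\big(\sigma/\log(P/\lambda)\big)^{1+\chi}$.*

The proof is in Appendix D. By (a) and (b), the rate found in [TSW22] is a barrier for finite smoothness. By (c), the rate of Theorem 3.3 requires $\lambda\le e^{-c\sqrt P}$. With a polynomially small ridge, the same kernels converge at best logarithmically.

## 5 Conclusion

The exponent $1$ of [TSW22] is optimal for $\chi\le1$. For $\chi>1$ it can be raised to $(1+\chi)/2$ and no further. The gain comes from the positions of distant training points, which analytic interpolation uses to locate the boundary within the gap.

Our upper bounds concern the typical error of exact interpolation of noiseless labels. They do not control the mean of $\varepsilon_t$, which rare samples may dominate. We leave open whether some kernel beats $1/P$ in the mean, and whether an isotropic kernel can beat the exponent $(1+\chi)/(d+\chi)$ proposed in [TSW22] for dimension $d\ge2$.

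## A The random product

In Appendices A and B we take $\chi>1$ and consider a sequence of problems, indexed by $P$, in one of the settings of Theorems 3.2 and 3.3.

Let $I$ be the image in the variable $y$ of the support of $p$, or of $[-3,3]$ in Model A. Put

$$G_P(y)=g(\sigma y)1_I(y),\qquad \nu_P(dy)=|y|^\chi G_P(y)\,dy .$$

Sums over $i$ run over the sample points in $I$, so that $\mathbb E\sum_i\varphi(y_i)=N\int\varphi\,d\nu_P$. In every setting, $N\ge P^c$ and $|I|\le P$ for large $P$. For the sech kernel put $T=\pi/2$. For the Gaussian kernel, $I=[-L',L']$ is fixed and we put $T=3L'$.

In Model A, with probability tending to one, some training points fall on each side outside $[-3,3]$. The two endpoints of $I$ are then additional nodes, $f_P=f^*$ outside $[-3,3]$, and Proposition 3.4 applies on $I$.

**Lemma A.1.** *There is $c_1>0$ such that, for real $|z|\le\epsilon\le1/2$ and $y\neq0$,*

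$$\log\Big|\frac{b(y-z)}{b(y)}\Big|\le-z\psi(y)-z^2w_\epsilon(y),\qquad w_\epsilon(y)=c_11_{2\epsilon\le|y|\le1}-\frac{10}{y^2}1_{|y|<2\epsilon}.$$

*Proof.* For $|y|\ge2|z|$ use Taylor's formula, since $\psi'<0$ and $\psi'\le-2c_1$ on $0<|y|\le3/2$.

For $|y|<2|z|$ we have $|b(y-z)|\le3|z|$, $|b(y)|\ge\frac34|y|$ and $|\psi(y)|\le1/|y|$. The left side plus $z\psi(y)$ is then at most $5|z/y|\le10z^2/y^2$. ∎

We use three conditions, which are verified in Appendix B.

**(H1)** For some $C_0$ and $0<r_0\le1$, we have $G_P\le C_0$ everywhere and $G_P\ge1/C_0$ on $[-r_0,r_0]$. Also $G_P\to G$ almost everywhere, and $G_P(u/\sqrt N)\to g_0$ for each $u$.

Because $\chi>1$, we can fix $\epsilon$, depending only on $\chi,C_0,r_0$, such that $\int w_\epsilon\,d\nu_P\ge c>0$.

**(H2)** $\sqrt N\int\psi\,d\nu_P\to\mu\in\mathbb R$.

**(H3)** There are $\eta,c_2>0$ such that, for large $P$ and all $z\in I$ with $|z|\ge\epsilon$,

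$$\int\log b(|y-z|+\eta)\,d\nu_P(y)\le\int\log b(|y|)\,d\nu_P(y)-c_2.$$

Put $\nu=|y|^\chi G\,dy$, $J=-\int\psi'd\nu$, $V=\int\psi^2d\nu$ and $S_P=N^{-1/2}\sum_i\psi(y_i)$. Both $J$ and $V$ are positive and finite.

**Lemma A.2.** *Under (H1)–(H3), $S_P\to\mathcal N(\mu,V)$ in distribution, and:*

*(a) $\Lambda(u/\sqrt N)\,e^{S_Pu+Ju^2/2}\to1$ in probability, uniformly on compact subsets of $\mathbb C$.*

*Moreover, with probability tending to one:*

*(b) $|\Lambda(u/\sqrt N)|\le4e^{-S_Pu-cu^2}$ for real $|u|\le\epsilon\sqrt N$;*

*(c) $|\Lambda(z)|\le e^{-cN}$ for $z\in I$ with $|z|\ge\epsilon$;*

*(d) $|\Lambda(it)|\ge e^{cNt^2}$ for $|t|\le T$;*

*(e) $|B(0)|\le e^{-cN}$ for the sech kernel.*

*Proof.* Each additional node in Model A has $|y|\ge2\log P$. Its factor in $\Lambda$ tends to $1$ uniformly near $0$. It has modulus at most $2$ on the real axis and at least $1$ on $[-iT,iT]$, by the inequality under (d) below. We may therefore ignore these nodes.

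If $\varphi$ is integrable against $|y|^\chi dy$ on the union of the intervals $I$, then

$$N^{-1}\sum_i\varphi(y_i)\to\int\varphi\,d\nu\quad\text{in probability}. \tag{6}$$

Indeed, for bounded $\varphi$ the mean converges and the variance is $O(1/N)$. The general case follows by truncation, using $G_P\le C_0$. As $\chi>1$, this applies to $\psi'$, $w_\epsilon$ and $\log|b|$.

The variable $S_P$ is a sum of $P$ independent, identically distributed terms. Its mean tends to $\mu$, and its variance is $\int\psi^2d\nu_P-O(1/P)\to V$. Lindeberg's condition holds because $\int\psi^21_{|\psi|>\delta\sqrt N}\,d\nu_P\to0$ for every $\delta>0$. This gives the limit of $S_P$.

(a) Fix $\frac1{1+\chi}<a<\frac12$. The probability that some node has $|y_i|<N^{-a}$ is $O(N^{1-a(1+\chi)})\to0$. For $|y|\ge N^{-a}$ and complex $z=O(N^{-1/2})$, the explicit form of $\psi$ gives $\psi'(y-z)/\psi'(y)\to1$ uniformly. All the $\psi'(y_i)$ have the same sign, so Taylor's formula yields

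$$\log\Lambda(z)=-z\sum_i\psi(y_i)+\tfrac12z^2(1+o(1))\sum_i\psi'(y_i).$$

Now apply (6).

(b) Sum Lemma A.1 over the nodes and apply (6) to $w_\epsilon$.

(c) Take an $\eta$-net of $\{z\in I:|z|\ge\epsilon\}$ with $O(P)$ points. If $z$ is within $\eta$ of the net point $z'$, then

$$\log|B(z)|\le Z(z'):=\sum_i\log b(|y_i-z'|+\eta).$$

Let $U_P=\int\log|b|\,d\nu_P$, a bounded sequence. By (H3), $\mathbb EZ(z')\le N(U_P-c_2)$. It follows that $Z(z')\le N(U_P-c_2/2)$ except with probability $e^{-cN}$. For $b=\tanh$ this is the multiplicative Chernoff bound, the terms of $-Z$ being nonnegative and bounded. For $b(y)=y$ it is Hoeffding's inequality, since the terms are bounded and $N\propto P$. Take a union bound over the net, and note that $N^{-1}\log|B(0)|-U_P\to0$ by (6).

(d), (e) We have $|y-it|^2/y^2=1+t^2/y^2$ and

$$|\tanh(y-it)|^2=\frac{\sinh^2y+\sin^2t}{\cosh^2y-\sin^2t}\ge\Big(1+\frac{\sin^2t}{\sinh^2y}\Big)\tanh^2y .$$

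Thus every factor of $|\Lambda(it)|$ is at least $1$, and it is at least $e^{ct^2}$ when $|y_i|\le1$. By (6), at least $cN$ nodes satisfy $|y_i|\le1$. For the sech kernel, this count also gives $|B(0)|\le(\tanh1)^{cN}$. ∎

## B Test error proofs

### B.1 The Gaussian kernel

**Lemma B.1.** *In the setting of Theorem 3.3(ii), assume (H1)–(H3). Then, for $z\in I\setminus\{0\}$,*

$$D(z)=\frac{\Lambda(z)}\pi\int_{-T}^T\frac{e^{-(z^2+t^2)/2}\,dt}{\Lambda(it)(z-it)}+R(z),$$

*where $|R|\le\rho_P|\Lambda|$ on $I$ and $\rho_P\to0$ in probability.*

*Proof.* By symmetry, $m=P^{-1/2}|\sum_iy_i|$ is bounded in probability. We work on an event where $m$ is bounded and Lemma A.2(d) holds.

*Polynomial interpolation.* Let $q$ be the polynomial of degree less than $P$ that interpolates $e^{y^2/2}\mathrm{sign}\,y$ at the nodes. Let $\Omega_\pm$ be the right and left halves of the disc $|\zeta|<T$, and set

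$$H(z)=\frac1{2\pi i}\Big(\oint_{\partial\Omega_+}-\oint_{\partial\Omega_-}\Big)\frac{e^{\zeta^2/2}\,d\zeta}{\Lambda(\zeta)(\zeta-z)}.$$

By residues, $\Lambda H=e^{z^2/2}\mathrm{sign}\,z-q$ on $I\setminus\{0\}$, and $\Lambda H=-q$ for $|z|>T$. On $|\zeta|=T$ we have $|\Lambda|\ge2^P$. Hence $\mathrm{sign}\,z-e^{-z^2/2}q(z)$ satisfies the claimed formula, with remainder $O(2^{-P})|\Lambda|$. Lemma A.2(d) also gives

$$|q(z)|\le\frac{C\,|B(z)|}{\sqrt P\,|z|\,|B(0)|}\qquad(|z|\ge2T). \tag{7}$$

*Comparison with the kernel interpolant.* Consider the Fock space of entire functions, with squared norm $\|F\|^2=\frac1\pi\int_{\mathbb C}|F|^2e^{-|z|^2}$. Its reproducing kernel is $e^{z\bar w}$, so $|F(z)|\le\|F\|e^{|z|^2/2}$.

The function $F(z)=e^{z^2/2}f_P(\theta+\sigma z)$ lies in the span of the $e^{zy_i}$ and agrees with $q$ at the nodes. It is therefore the orthogonal projection of $q$ onto this span. Thus $F-q=Bh$, with $h$ entire and $\|Bh\|\le\|q\|$.

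For $|z|\ge\sqrt P$, expanding $\sum_i\log(1-y_i/z)$ gives $c\le|B(z)/z^P|\le C$. For $|z|\le2\sqrt P$, the inequality of arithmetic and geometric means and the bound $t^P\le(P/e)^Pe^t$ give

$$|B(z)|^2\le\big(|z|^2+4m+L'^2\big)^P\le C(P/e)^Pe^{|z|^2}.$$

Insert these bounds in (7) and integrate. The annulus $2T\le|z|\le2\sqrt P$ produces a factor $\log P$. Its exterior is controlled by $\|z^{P-1}\|^2=(P-1)!\le C(P/e)^P$. The inner disc is controlled by the maximum principle. We obtain

$$\|q\|^2\le C\,\frac{\log P}{P}\,\frac{(P/e)^P}{|B(0)|^2}.$$

On $|z|=\sqrt P$ it follows that

$$|h|\le C\|q\|(e/P)^{P/2}\le \frac{C}{|B(0)|}\sqrt{\frac{\log P}{P}}.$$

The maximum principle extends this bound to $I$. There, $|F-q|\le C\sqrt{\log P/P}\,|\Lambda|$, as required. ∎

### B.2 The limit law

**Proposition B.2.** *Under (H1)–(H3), in probability,*

$$f_P(\theta+\ell u)-\Phi_{S_P,J}(u)\to0\quad(u\ne0),\qquad \ell^{-(1+\chi)}\varepsilon_t-g_0\,\mathcal E(S_P,J)\to0 .$$

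*Proof.* For the sech kernel use Proposition 3.4 and Lemma A.2(e). For the Gaussian kernel use Lemma B.1. In both cases, on $I\setminus\{0\}$,

$$D(z)=\frac{\Lambda(z)}\pi\int_{-T}^T\frac{k(z,t)\,dt}{\Lambda(it)(z-it)}+o(1)\Lambda(z), \tag{8}$$

where $k$ is bounded and tends to $1$ at the origin, and the $o(1)$ is uniform in $z$.

Restrict to events of probability tending to one on which Lemma A.2(b)–(d) hold, and on which the errors in (8) and Lemma A.2(a) tend to zero deterministically. Since $S_P$ is tight, it suffices to treat sequences of samples in these events with $S_P\to s$.

Substitute $z=u/\sqrt N$ and $t=\tau/\sqrt N$. By (a), (d) and dominated convergence,

$$D(u/\sqrt N)\to\frac{e^{-su-Ju^2/2}}\pi\int_{\mathbb R}\frac{e^{is\tau-J\tau^2/2}}{u-i\tau}\,d\tau .$$

For $u>0$, write $(u-i\tau)^{-1}=\int_0^\infty e^{-v(u-i\tau)}dv$ and integrate over $\tau$. The limit becomes

$$\sqrt{\frac2{\pi J}}\int_0^\infty e^{-(s+Ju+v)^2/2J}dv=1-\Phi_{s,J}(u).$$

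For $u<0$, reflection gives $-1-\Phi_{s,J}(u)$. This proves the first claim.

By (c), (d) and (8), the region $|z|\ge\epsilon$ contributes $O(e^{-cN})=o(\ell^{1+\chi})$ to $\varepsilon_t$. The remaining region contributes

$$\ell^{1+\chi}\int_{|u|\le\epsilon\sqrt N}|u|^\chi\,G_P(u/\sqrt N)\,D(u/\sqrt N)^2\,du.$$

By (b), (d) and (8), we have $|D(u/\sqrt N)|\le C(1+|u|^{-1})e^{C|u|-cu^2}$ there. Since $\chi>1$, dominated convergence applies and gives the second claim. ∎

### B.3 Verification of the conditions

**Lemma B.3.** *Let $b=\tanh$. Consider measures $\nu_n=|y|^\chi G_n\,dy$ on intervals $I_n$, with $G_n\le C_0$ and $G_n\to g_0>0$ pointwise on $\mathbb R$. Suppose that*

$$\lim_{A\to\infty}\ \liminf_{n\to\infty}\ \inf_{z\in I_n,\ |z|\ge A}\nu_n([z-1,z+1])=\infty. \tag{9}$$

*Then, for each $\epsilon>0$, there are $\eta,c_2>0$ such that the inequality in (H3) holds for all large $n$.*

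*Proof.* Put $\omega(y)=-\log\tanh|y|$. The function

$$W(z)=g_0\int\omega(v)\,|z+v|^\chi dv$$

is even and strictly convex. Choose $c_2$ such that $W(z)\ge W(0)+3c_2$ for $|z|\ge\epsilon$. By dominated convergence, $\int\omega\,d\nu_n\to W(0)$. It therefore suffices to show that

$$\int\omega(|y-z|+\eta)\,d\nu_n(y)\ge W(0)+2c_2 .$$

For $\eta\le1$ the left side is at least $\omega(2)\,\nu_n([z-1,z+1])$. By (9), this settles $|z|\ge A$ for a large fixed $A$.

On $|z|\le A$ the left side converges uniformly, as $n\to\infty$, to $g_0\int\omega(|v|+\eta)|z+v|^\chi dv$, because $\omega(|y-z|+\eta)\le Ce^{-2|y|}$. This limit in turn tends uniformly to $W(z)$ as $\eta\to0$. ∎

**Proof of Theorem 3.2.** Take any sequence of problems in the model, and pass to a subsequence along which $g(0)\to g_0$. Since $\sigma\to0$, condition (H1) holds with $G\equiv g_0$. The function $G_P$ is bounded below on $I$, so (9) holds and Lemma B.3 gives (H3).

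For (H2), recall that $\psi$ is odd. In Model A, $G_P$ is even on $|y|\le2\log P$, so

$$\sqrt N\,\Big|\int\psi\,d\nu_P\Big|\le C\sqrt P\int_{2\log P}^\infty y^\chi e^{-2y}dy\to0 .$$

In Model C, $|G_P(y)-G_P(0)|\le M|\sigma y|^\beta$ for $|y|\le1/\sigma$, so $|\int\psi\,d\nu_P|\le C\sigma^\beta$. Here $\sqrt N=\sigma^{-\beta}$, and (H2) holds along a further subsequence.

By Proposition B.2, every sequence of problems has a subsequence along which $\varepsilon_t/\ell^{1+\chi}$ converges in distribution to a variable in $(0,\infty)$. Hence $\varepsilon_t\asymp\ell^{1+\chi}$ uniformly. Finally, $\ell=P^{-1/2}(\log P)^{(\chi-1)/2}$ in (a), and $\ell=\sigma^{1+\beta}$ in (b). ∎

**Proof of Theorem 3.3.** The measure $\nu_P=\nu$ is fixed and even. Thus (H1) holds with $g_0=g(0)$, and (H2) holds with $\mu=0$. By Proposition B.2, only (H3) remains.

(i) For small $\sigma$ we can take $r_0=1$ and $C_0$ independent of $\sigma$. Then $\epsilon$ is independent of $\sigma$ too.

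Let $2\le A\le z\le L/\sigma$ and $y\in[z-1,z-\frac12]$. The density of $\nu$ at $y$ is at least $cA^\chi$ if $y\le L/(2\sigma)$, and at least $c\sigma^{\kappa-\chi}$ otherwise. As $\kappa<\chi$, condition (9) holds along every sequence $\sigma_n\to0$. Lemma B.3 then gives (H3) for every sufficiently small fixed $\sigma$.

(ii) Let $U(z)=\int\log|y-z|\,d\nu(y)$. For $0<|z|\le L'$, put $s=z^2/L'^2$. The function $\log|1-z^2/y^2|$ is positive for $0<y<y_0=|z|/\sqrt2$ and negative for $y>y_0$. Since $y^{\chi-1}$ is strictly increasing,

$$\begin{aligned}\frac{U(z)-U(0)}{g(0)}&=\int_0^{L'}\log\Big|1-\frac{z^2}{y^2}\Big|\,y^\chi dy<y_0^{\chi-1}\int_0^{L'}\log\Big|1-\frac{z^2}{y^2}\Big|\,y\,dy\\&=\tfrac12y_0^{\chi-1}L'^2\big[s\log s+(1-s)\log(1-s)\big]\le0.\end{aligned}$$

The measure $\nu$ has a bounded density and compact support. Hence $U$ is continuous, and $\int\log(|y-z|+\eta)\,d\nu\to U(z)$ uniformly on $I$ as $\eta\to0$. Compactness gives (H3). ∎

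## C Proof of the lower bound

**Reduction.** Suppose that for each $\theta\in[0,\delta]$ the model contains a problem with boundary $\theta$ and density $p_\theta\ge c|x-\theta|^\chi$ on $[0,\delta]$. Let $H_\theta$ be the Hellinger distance between the laws of one labelled example under $\theta$ and under $0$, that is, the $L^2$ distance between their square-root densities.

Assume that $\sqrt P\,H_\theta\le\alpha/2$ for all these $\theta$. The laws of the training sets are then within $\alpha/2$ in total variation [Tsy09, Section 2.4].

Take an integer $k\ge2/\alpha$ and $\theta_j=j\delta/k$ for $1\le j\le k$. On the middle third between any two of the $\theta_j$, their labels are opposite and both densities exceed $c(\delta/3k)^\chi$. So no function has error below $c_k\delta^{1+\chi}$ on two of these problems.

The $k$ events on which the algorithm achieves such an error are therefore disjoint. One of them has probability at most $1/k$ under $\theta=0$, and hence at most $\alpha$ under its own $\theta_j$. It remains to choose $\delta$. Below, $\gamma>0$ is a small constant depending on $\alpha$.

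**Models A and regular B.** The interval $[-\theta,2\theta]$ contains all the label changes and contributes $O(\theta^{1+\chi})$ to $H_\theta^2$. Outside it, the Cauchy–Schwarz inequality bounds the contribution by

$$\theta^2\int_{|x|\ge\theta}\big((\sqrt{p_0})'\big)^2dx\le C\theta^2\Big(1+\int_\theta^1x^{\chi-2}dx\Big).$$

We can thus take $\delta=\gamma P^{-1/(1+\chi)}$, $\gamma(P\log P)^{-1/2}$ or $\gamma P^{-1/2}$, according as $\chi<1$, $\chi=1$ or $\chi>1$.

**Model C.** Let $p_0=a|x|^\chi$ on $[-2,2]$, with $a=(1+\chi)2^{-2-\chi}$. Put $w=P^{-1/(1+\chi+2\beta)}$ and $\delta=\gamma w^{1+\beta}$.

Define $m(x)=(x/(x-\theta))^\chi$ for $|x|\ge w$, and extend $m$ affinely across $[-w,w]$. Then $|m-1|\le C\theta/w$ and $|m'|\le C\theta/w^2$. The $\beta$-Hölder constant of $m$ is therefore at most $C\gamma$.

The function $\tilde p_\theta=a|x-\theta|^\chi m$ on $[-2,2]$ equals $p_0$ outside $[-w,w]$. Including the labels, its squared Hellinger distance to $p_0$ is at most

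$$C\theta^2\int_{-2w}^{2w}|x|^{\chi-2}dx+C(\theta/w)^2w^{1+\chi}+C\theta^{1+\chi}\le C\delta^2w^{\chi-1}=C\gamma^2/P .$$

Normalizing $\tilde p_\theta$ multiplies it by $1+o(1)$ and at most doubles the distance. For small $\gamma$ and large $P$, the resulting density belongs to Model C.

In every case $\delta^{1+\chi}$ is proportional to $a_P$. This proves Theorem 3.1. ∎

## D Proofs for finite smoothness and finite ridge

Translate so that $\theta=0$, and let $E$ be the shift $Ef(x)=f(x+r)$. Put $h=\gamma P^{-1/(1+\chi)}$. For small $\gamma$ and large $P$, with probability at least $1-\alpha$, all training points satisfy $h<|x_i|<\log P-1$.

Suppose that, for every $x\in[r/4,3r/4]$,

$$\sum_{|j|\le n}|(f_P-f^*)(x+jr)|\ge c, \tag{10}$$

and that $p\ge c|\cdot|^\chi$ at all these points. Apply the Cauchy–Schwarz inequality with weights $|x+jr|^\chi$ and integrate over $x$. This gives

$$\varepsilon_t\ge c\,r^{1+\chi}\Big/\sum_{|j|\le n}(1+|j|)^{-\chi}.$$

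The denominator is bounded if $n$ is fixed or if $\chi>1$. In each case it thus suffices to prove (10) with the appropriate $r$.

**(a)** For the Matérn kernel of order $m-\frac12$, the predictor on $[-h,h]$ has the form $q_+(x)e^{x/\sigma}+q_-(x)e^{-x/\sigma}$, with polynomials $q_\pm$ of degree less than $m$. Put $r=h/(2m+1)$, $a=e^{-r/\sigma}$ and

$$Q=(aE-1)^m(E-a)^m=\sum_{j=0}^{2m}Q_jE^j .$$

Then $Qf_P=0$ on $[-h,r]$, and $\sum_j|Q_j|=(1+a)^{2m}\in[1,4^m]$.

The function $Qf^*$ is piecewise constant and jumps by $2Q_j$ at $-jr$. So $|Qf^*|\ge1/(2m+1)$ on some cell $(jr,(j+1)r)$ of $[-h,r]$. This gives (10) with $n=2m+1$, uniformly in $\sigma$ and $\lambda$.

For (b) and (c) we use the central difference $\Delta=E^{-n}(E-1)^{2n}$. On $(0,r)$ we have $|\Delta f^*|=\binom{2n}{n}$, which is the largest modulus of a coefficient of $\Delta$. Hence (10) holds with $c=1/2$ as soon as $|\Delta f_P|\le1$.

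**(b)** Mollifying $\mathrm{sign}(x)1_{|x|\le\log P}$ at scale $h$ gives an interpolant of squared $H^s$ norm at most $C(\log P+h^{1-2s})$. Comparing with it in (1) shows that $\|f_P\|_{H^s}\le Ch^{1/2-s}$ for every ridge.

For a fixed $n>s$, the Cauchy–Schwarz inequality in Fourier space gives

$$|\Delta f_P|\le Cr^{s-1/2}\|f_P\|_{H^s}.$$

This is at most $1$ when $r$ is a small constant multiple of $h$.

**(c)** Comparing with $f=0$ in (1) gives $\|f_P\|_K^2\le P/\lambda$. Write $K$ as a function of $x-x'$. Cauchy's estimate gives $|K^{(4n)}(0)|\le C(4n/\sigma)^{4n}$. By the reproducing property,

$$|\Delta f_P|\le r^{2n}\sup|f_P^{(2n)}|\le C\sqrt{P/\lambda}\,(4nr/\sigma)^{2n}.$$

Take $n=\lceil\log(P/\lambda)\rceil$ and $r=c_0\sigma/n$, with $c_0$ small. Then $|\Delta f_P|\le1$, and all the points $x+jr$ lie in a neighbourhood of $0$ on which $p\ge c|\cdot|^\chi$. This proves Proposition 4.1. ∎
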